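\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}

\title{Inverse-Ackermann Redundancy Is Optimal for Symbolic Group Key Management with Regular Withdrawal Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that renews a group key after every change of membership can use what it knows about when the members will withdraw. We determine the value of this knowledge in the symbolic model, where the cost is the number of ciphertexts. For independent withdrawal times, the expected cost of every forward secure scheme is at least the entropy $\HH$ of the identities of the withdrawing members. Suppose that each member announces, on joining, a minimum term, an expiry date, and a withdrawal law of arbitrary scale whose shape satisfies a fixed logarithmic moment bound. We construct an online tree-based scheme that serves $N$ such members, at most $n$ at a time, at expected cost $\HH+O(N\alpha(n))$, joining and restructuring included. Here $\alpha$ is the inverse Ackermann function. This redundancy is optimal in the worst case: if former and future members may collude, some schedules cost $\Omega(N\alpha(n))$ even when they are known in advance. Some regularity is necessary, since there are independent withdrawal times whose order has entropy at most $N\log\log N$ but which cost $\Omega(N\log N)$.
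\end{abstract}

\section{Introduction}

Secure multicast relies on a key that is known to the current members of a group and to nobody else. Whenever the membership changes, a server must broadcast enough ciphertexts to establish a new key.

The key trees of Wallner-Harder-Agee \cite{Wallner} and Wong-Gouda-Lam \cite{Wong} do this with $O(\log n)$ ciphertexts for $n$ members, and Canetti et al.\ \cite{Canetti} reduced the number to about $\log n$.\footnote{Logarithms are binary, and $\log^+x=\max\{\log x,0\}$.} Micciancio and Panjwani \cite{MP} proved that this is optimal in the worst case in a symbolic model. Anastos et al.\ \cite{Anastos} obtained logarithmic lower bounds for random replacements of members.

These bounds concern withdrawals that the server cannot predict. Poovendran and Baras \cite{PB} gave each member a fixed withdrawal probability and related the average depth of a key tree to entropy. Sel\c{c}uk and Sidhu \cite{SS} proposed insertion algorithms for this model. Sakai and Yamamoto \cite{SY} showed that one of them attains the entropy up to an additive term that depends on the ratio of the largest probability to the smallest. They also drew attention to the cost of joining. For search trees, a constant additive term was obtained by Golin et al.\ \cite{Golin}.

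A fixed probability, however, cannot express that a subscription runs for a minimum term or ends on a known date. Such information has been treated separately. If nobody leaves early, Briscoe's MARKS \cite{Briscoe} gives each member a number of keys logarithmic in the length of its subscription. Time-bound key assignment \cite{ABF,DFM} reduces this number at the price of public data that grows with the number of time periods. Mao et al.\ \cite{JET} used estimated departure times to obtain average time $O(\log\log n)$ per event in contributory key agreement. To our knowledge, no scheme was known to approach the entropy when both dates and risks are given, and the optimal cost was unknown even for exactly known dates.

In this paper, we treat both kinds of information together. Let $L$ be the total number of ciphertexts sent for $N$ members with independent withdrawal times, at most $n$ of whom are present at once. Let $\HH$ be the total entropy of who withdraws, given the time of each withdrawal and the past. For the regular withdrawal laws of Section IV, the best scheme satisfies
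\begin{equation}
\HH\;\le\;\E L\;\le\;\HH+O(N\alpha(n)). \label{main}
\end{equation}
We call $(\E L-\HH)/N$ the redundancy. The upper bound is attained by one binary key tree that is maintained online. It does not depend on the ratios between the risks or between the time scales of different members. We also show that redundancy $\Omega(\alpha(n))$ cannot be avoided in the worst case under full security, and that (\ref{main}) fails for general independent laws.

We assume a trusted server and a noiseless public broadcast channel. Computation is not charged, and all security statements are symbolic. We use the following two requirements.
\begin{itemize}
\item{[Forward Security]} The members who have withdrawn cannot jointly obtain the current group key from the ciphertexts sent so far.
\item{[Full Security]} For each group key, all former and future members who were outside the group when it was established cannot jointly obtain it, even from all ciphertexts ever sent.
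\end{itemize}
Our scheme is fully secure. Among the lower bounds, only the $\Omega(\alpha(n))$ bound needs full security.

Several ideas come from earlier work. The entropy bound adapts the charging argument of \cite{MP}. The double recursion in our scheme is of the kind used for range sums by Yao \cite{Yao} and for list splitting by Gabow \cite{Gabow}. Here it must accept new dates online and keep every member within $O(\alpha(n))$ of its ideal depth. The hard schedules follow Chazelle and Rosenberg \cite{CR}, whose semigroup argument we extend to nested encryption, derivation from several keys, and secret sharing.

Section II describes the model and proves the entropy bound. The scheme is constructed in Section III, and its average cost is evaluated in Section IV. Section V gives the two lower bounds on the redundancy.

\section{Symbolic Schemes and Withdrawal Entropy}

Joins and withdrawals are called events. Simultaneous events are processed one at a time in a fixed order.

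Our model is of the type used in \cite{MP,Anastos}. Each member $M$ shares a private key $x_M$ with the server. Private keys are free and are never transmitted, although keys derived from them may be. The server can create a random key, or derive a key from any set of existing keys by a pseudorandom function with a public label. A \emph{ciphertext} carries one key, or one share of one key, under nested encryption by any set of existing keys. The server may send ciphertexts at any time, and $L$ counts all of them, including those meant for a single joining member.

Formally, each nonprivate key $v$ has $d(v)\ge0$ \emph{rules}. There is at most one rule for its derivation, fixed when $v$ is created, and one for each ciphertext that carries $v$ or a share of $v$. The \emph{body} of a rule is the set of keys used in the derivation or encryption. A party \emph{opens} a rule if it knows the whole body, and it learns $v$ if the rules of $v$ that it has opened form a \emph{qualified} set. We assume only that the empty set is not qualified, that supersets of qualified sets are qualified, and that qualified sets remain so when rules are added. A member or a coalition \emph{knows} exactly the keys that it can learn by repeating this step, starting from its private keys. After every event that leaves the group nonempty, the server names a group key, which each current member must know.

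Member $M$ joins at a fixed time $a_M$ and withdraws at a random time $T_M$. The $T_M$ are independent of each other and of the server's randomness. The law of $T_M$ consists of a density $f_M$ on $(a_M,e_M)$ and possibly an atom at the expiry date $e_M$. We allow $e_M=\infty$, in which case there is no atom. A withdrawal before $e_M$ is \emph{early}. Let $\G(t)$ be the group just before time $t$, and define the withdrawal rates
\[
P_M(t)\equiv\frac{f_M(t)}{\Pr\{T_M>t\}},\qquad
P_\G(t)\equiv\sum_{M\in\G(t)}P_M(t).
\]
Given the past and an early withdrawal at $t$, the withdrawing member has distribution $\PP_t\equiv\{P_M(t)/P_\G(t):M\in\G(t)\}$. The \emph{withdrawal entropy} is
\begin{equation}
\HH\equiv\E\int P_\G(t)H(\PP_t)\,dt. \label{defH}
\end{equation}
For constant rates, $H(\PP_t)$ is the entropy studied in \cite{PB,SS,SY}.

By independence, a present member withdraws at rate $P_M(t)$ whatever the history. Hence, for nonnegative $Z_M(t)$ determined by the history before $t$, we have the standard identity
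\begin{equation}
\E\sum_{M\ \mathrm{early}}Z_M(T_M)=\E\int\sum_{M\in\G(t)}P_M(t)Z_M(t)\,dt. \label{comp}
\end{equation}

All our lower bounds use the following lemma. Fix a coalition, and call a key \emph{live} if the coalition does not know it. In each nonempty body, \emph{designate} one key, which must be live if the body contains a live key.

\begin{lem}\label{path}
If $M$ knows a live key $K$, there are distinct live keys $x_M=v_0,v_1,\dots,v_r=K$, all known to $M$, such that each $v_{i-1}$ is the designated key of a rule of $v_i$.
\end{lem}
\begin{IEEEproof}
Let $v$ be a live nonprivate key known to $M$. The rules by which $M$ learned $v$ form a qualified set, so the coalition fails to open one of them. The designated key of that rule is live, and $M$ learned it before $v$. Repeating this step from $K$, we reach a private key known to $M$, which must be $x_M$.
\end{IEEEproof}

Now consider a forward secure scheme just after it has named a group key, and take the withdrawn members as the coalition. Let $\kappa(M)$ be the number of ciphertexts sent so far that carry a live key known to $M$, or a share of such a key.

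Start a random walk at the group key. At a nonprivate key, the walk chooses one of its rules uniformly and moves to the designated key. It fails if there is no rule or the chosen body is empty, and it stops at a private key. Let $q(M)$ be the probability that it stops at $x_M$.

\begin{lem}\label{kraft}
Every current member satisfies $q(M)\ge2^{-\kappa(M)}$. In particular, the sum of $2^{-\kappa(M)}$ over the current members is at most one.
\end{lem}
\begin{IEEEproof}
If $c(v)$ rules of $v$ come from ciphertexts, then $d(v)\le c(v)+1\le2^{c(v)}$. The walk follows the path of Lemma \ref{path} backward with probability $\prod_{i\ge1}1/d(v_i)\ge2^{-\kappa(M)}$.
\end{IEEEproof}

Let $\kappa_M$ be the value of $\kappa(M)$ after the event that precedes the withdrawal of $M$. The keys involved in $\kappa_M$ are live at that point and are never live after the withdrawal. Thus no ciphertext is counted for two members, and
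\begin{equation}
L\ge\sum_M\kappa_M. \label{charge}
\end{equation}

\begin{thm}\label{converse}
Every forward secure symbolic scheme satisfies $\E L\ge\HH$, even if it knows all joining times and withdrawal laws in advance.
\end{thm}
\begin{IEEEproof}
Let $Z_M(t)$ be the value of $\kappa(M)$ after the last event before $t$. By Lemma \ref{kraft}, these numbers satisfy Kraft's inequality. Hence $\sum_{M\in\G(t)}P_M(t)Z_M(t)\ge P_\G(t)H(\PP_t)$ \cite{Cover}. Apply (\ref{charge}) and (\ref{comp}).
\end{IEEEproof}

\section{Key Trees with Deadlines}

We define Ackermann's function by $A_1(\ell)=\ell+2$ and, for $k\ge2$,
\[
A_k(1)=2,\qquad A_k(\ell)=A_{k-1}(A_k(\ell-1))\quad(\ell\ge2).
\]
Then $A_2(\ell)=2\ell$, $A_3(\ell)=2^\ell$, and $A_k(2)=4$. We put $\alpha(n)\equiv\min\{k\ge1:A_k(3)\ge n\}$.

A key tree must be arranged by dates to make expiries cheap, and by risks to make early withdrawals cheap. We first separate these two demands. No attempt is made to optimize constants.

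\subsection{Labelled trees}

A \emph{labelled tree} is a binary tree in which each internal node has a positive integer label. Its \emph{error} is the maximum, over all paths from the root to a leaf, of the sum of $2^{-r}$ over the labels $r$ on the path. In a sequence of trees, an internal node is \emph{created} whenever it occurs in a tree but did not occur, with the same subtree, in the preceding one. The \emph{cost} of a sequence of labelled trees is the sum of the labels over all creations.

The next lemma treats a label $r$ as permission to add weights with $r$ bits of precision.

\begin{lem}\label{float}
Consider a sequence of labelled trees of cost $B$ and error at most $E$, in which each leaf $x$ has a fixed weight $w_x>0$. It can be converted online into a sequence of binary trees on the same leaves, with at most $9B$ creations, in which each leaf $x$ has depth at most
\[
\log(W/w_x)+3E+2.
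\]
Here $W$ is the total weight of the leaves of the current tree.
\end{lem}
\begin{IEEEproof}
A tree may be given the integer \emph{rank} $\rho$ if each of its leaves $x$ has depth at most $\rho-\log w_x$. A single leaf gets rank $\lceil\log w_x\rceil$. Linking two trees of rank at most $\rho$ under a new root gives a tree of rank $\rho+1$.

A \emph{bundle} is a list of trees $\tau_1,\dots,\tau_j$ with ranks $\rho_1>\dots>\rho_j$, and its \emph{value} is $\sum_i2^{\rho_i}$. We store it as the single tree $\tau'_1$, where $\tau'_j=\tau_j$ and $\tau'_i$ is obtained by linking $\tau_i$ and $\tau'_{i+1}$. By induction, $\tau'_i$ may be given rank $\rho_i+1$.

We assign a bundle to each node of the labelled tree. The bundle of a leaf is the leaf itself. At a node with label $r$, let $\rho$ be the largest rank in the bundles of the two children, and merge them as follows. From each stored tree, delete at most $r+1$ top nodes so as to detach the $\tau_i$ of rank at least $\rho-r$. At most one tree $\tau'_i$ remains from each bundle, and we give it rank $\rho-r$. There are now at most $2r+4$ trees. Link trees of equal rank until all ranks differ, and store the resulting bundle.

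This merge creates at most $2r+3$ nodes, and undoing it creates at most $2r+2$. To pass to the next labelled tree, undo the merges at the vanished nodes from the top, and perform those at the created nodes from the bottom. Each labelled creation accounts for at most $4r+5\le9r$ creations.

The value of a merged bundle exceeds the sum of the two values by at most $2\cdot2^{\rho-r}$, and hence by a factor of at most $1+2^{1-r}$. The value at the root is therefore at most $\sum_x2w_xe^{2E}=2We^{2E}$. The depth of $x$ in the stored tree of the root is at most $\rho_1+1-\log w_x\le\log(W/w_x)+2+2E\log e$.
\end{IEEEproof}

We may now ignore the weights. Our basic labelled tree is the binary \emph{counter}, as in \cite{BS}. It holds $m$ elements in perfect trees whose sizes are the powers of two in the binary expansion of $m$. A node of height $h$ in a perfect tree has label $h$. Starting from the largest perfect tree, we attach the others in decreasing order of size, each under a new root. The root that attaches a tree of height $h$ has label $h+1$.

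\begin{lem}\label{counter}
A counter has error at most $2$, and $m$ insertions cost at most $4m$.
\end{lem}
\begin{IEEEproof}
Each label occurs at most twice on a path. Inside the perfect trees, at most $m/2^h$ nodes of height $h$ are created, at total cost at most $2m$. The $i$th insertion also creates at most one attaching node. Its label is one plus the number of trailing binary zeros of $i$, and these labels sum to at most $2m$.
\end{IEEEproof}

\subsection{The expiry problem}

The \emph{expiry problem} proceeds in rounds. In each round, a threshold $\theta\le\infty$ is given, and all present elements with deadline less than $\theta$ are removed. Then some new elements arrive with arbitrary finite deadlines. Finally, the algorithm must output a labelled tree whose leaves are the present elements. The thresholds need not increase.

The present elements with a common deadline form a \emph{slot}. A slot is opened when its first element arrives and closed when its elements are removed. The \emph{size} of an instance is the number of rounds plus the number of slots opened.

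\begin{lem}\label{expiry}
Let $k,\ell\ge1$, $s\le3\cdot16^{A_k(\ell)}$, and $C=3072$. There is an online algorithm $\mathsf S(k,\ell,s)$ which, on every instance with $m$ elements and size at most $s$, has error at most $4k$ and cost at most $8km+Ck16^\ell s$.
\end{lem}

We first describe the algorithm. Every slot owns a counter, and an element is \emph{loose} until it is inserted into the counter of its slot. A procedure $\mathsf B(k,\ell,s)$ decides when to make these insertions. It outputs a tree whose leaves are the loose elements and the nonempty slot counters, where a changed counter is regarded as a new leaf. The slots of its first round may be handed to it with their counters already filled. The output of $\mathsf S$ is that of $\mathsf B$ with the counters expanded.

If $k=1$ or $\ell=1$, then $\mathsf B$ inserts every element on arrival, and in each round it builds a new counter whose leaves are the slot counters. Otherwise, put
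\[
\ell'=A_k(\ell-1),\qquad b=16^{\ell'}.
\]
If $s\le3b$, we use $\mathsf B(k,\ell-1,s)$.

In the remaining case, the rounds are grouped into \emph{phases}, and the deadline axis is partitioned into \emph{cells}, which are intervals open on the right. Their right ends, including $\infty$, are called boundaries. The first cell $(-\infty,z)$ is the \emph{near} cell, and initially it is the only one. The output links the following three trees by two nodes of label $\ell$, empty trees being omitted.
\begin{itemize}
\item The \emph{near tree} holds everything in the near cell. It is maintained by a run of $\mathsf B(k,\ell-1,3b)$ that lasts for one phase and shares our slot counters.
\item The \emph{buffer} is a counter that holds the other elements that have arrived since the first round of the phase.
\item The \emph{far tree} holds the remaining loose elements and slot counters. It is maintained by one run of $\mathsf S(k-1,\ell',10s/b)$, with one round per phase. That run treats each of them as a single element whose deadline is the left end of its cell.
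\end{itemize}

\begin{algo}\label{alg1}
A round with threshold $\theta$ starts a new phase in three cases: it is the first round; or $\theta>z$; or the rounds after the start of the current phase, including this one, contribute more than $b$ to the size.

In any other round, pass $\theta$ and the arrivals with deadline less than $z$ to the near tree, and put the other arrivals into the buffer.

In a round that starts a phase, consider the slots present after the removals and arrivals, and proceed as follows.
\begin{enumerate}
\item Let $y$ be the least boundary that is at least $\theta$ and has at least $b$ slots below it. If there is none, let $y=\infty$.
\item \emph{Recut} the slots below $y$. That is, insert their loose elements into their counters, and replace the cells below $y$ by cells of $b$ consecutive slots each, the last of which may have fewer. If there are at most $b$ such slots, use one cell.
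\item Run one round of the far tree with threshold $y$. Its arrivals are the counters of the recut slots outside the new near cell, and the buffered or newly arrived elements with deadline at least $y$.
\item Empty the buffer, and start a new near tree with the counters of the new near cell.
\end{enumerate}
\end{algo}

\begin{IEEEproof}[Proof of Lemma \ref{expiry}]
We show by induction on $k$, and then on $\ell$, that $\mathsf B$ has error at most $4k-2$ and cost at most
\begin{equation}
(8k-4)m+Ck16^\ell s, \label{costB}
\end{equation}
where $m$ counts the elements that arrive loose. The claim for $\mathsf S$ then follows from Lemma \ref{counter}. If $k=1$ or $\ell=1$, the error is at most $2$ and the cost is at most $4s^2\le C16^\ell s$. The case $s\le3b$ holds by induction. It remains to consider Algorithm \ref{alg1}.

The three trees always hold the right elements. Inside a phase we have $\theta\le z$, so only the near tree is affected by removals. At the start of a phase, the far tree loses exactly the contents of the old cells below $y$. Since $y\ge\theta$, these include all its expired elements. Since $y$ is a boundary, all surviving slots of the old near cell are recut.

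Next we bound the number $\phi$ of phases. If $z$ is finite, the near cell has exactly $b$ slots at the start of the phase, and a threshold $\theta>z$ leaves none of them open. Thus every completed phase accounts for $b$ closed slots or for more than $b$ units of size. Hence
\begin{equation}
\phi\le1+2s/b\le3s/b. \label{phases}
\end{equation}

Call a slot old if it has been recut before. A cell contains at most $b$ old slots, because they were all in it when it was made. We claim that Step 2 recuts at most $2b$ old slots. If $y$ is the least boundary that is at least $\theta$, all surviving old slots below $y$ lie in one cell. Otherwise, the preceding boundary has fewer than $b$ slots below it, and one further cell lies below $y$. This proves the claim. The total number $U$ of times that slots are recut therefore satisfies
\begin{equation}
U\le2b\phi+s\le7s. \label{recut}
\end{equation}

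At most $U/b$ cells other than near cells are made, and each opens at most one slot of the far tree. So the far instance has size at most $\phi+U/b\le10s/b$. This is admissible, since $10s/b\le s$ and $A_k(\ell)=A_{k-1}(\ell')$. Each near instance has size at most $(1+b)+b\le3b$, which is also admissible.

A loose element that enters a near tree is removed or inserted into its slot counter by the start of the next phase. Any other loose element enters the buffer at most once and the far tree at most once. In both cases it is charged at most $4+8(k-1)=8k-4$. The remaining costs come from the two linking nodes, the counters given to the far tree, and the size terms of the far and near instances. By (\ref{phases}) and (\ref{recut}), they total at most
\begin{align*}
&2\ell s+8(k-1)U+C(k-1)16^{\ell'}\frac{10s}{b}+\phi\,Ck16^{\ell-1}\,3b\\
&\qquad\le\left(2\ell+56k+10Ck+9Ck16^{\ell-1}\right)s\le Ck16^\ell s,
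\end{align*}
where we used $\ell\ge2$. This proves (\ref{costB}).

Finally, fix $k\ge2$ and let $\epsilon_\ell$ be the largest possible error of $\mathsf B(k,\ell,\cdot)$. We have $\epsilon_1\le2$ and $\epsilon_\ell\le\max\{\epsilon_{\ell-1},4(k-1)\}+2^{1-\ell}$. Hence $\epsilon_\ell\le4k-3$.
\end{IEEEproof}

\subsection{The key management scheme}

We divide the stay of each member into consecutive \emph{leases}. A lease has a finite end time and a positive weight, both announced when it begins. At its end, the member either withdraws or begins another lease. The member may also \emph{abandon} the lease by withdrawing before its end.

\begin{algo}\label{alg2}
\ 
\begin{enumerate}
\item Treat each lease as an element of the expiry problem whose deadline is its end, with ties broken in the order of processing. Run one round at each join, and one at the end of each lease in the tree, abandoned or not.
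\item Group the rounds into epochs. Suppose that $\nu$ members are present after the first round of an epoch. Discard the old tree, and start $\mathsf S(\alpha(\nu),3,3\nu+1)$ with their leases. The epoch lasts for $\nu+1$ rounds.
\item Convert the labelled trees into key trees by Lemma \ref{float}. A leaf carries the private key of its member. As in \cite{Canetti}, the key of a created node is derived from the key of one child with a fresh label, and is sent encrypted under the key of the other. A node with no current member below it has no key, and its parent takes the key of the other child, if any.
\item When a lease is abandoned, keep its leaf in place without a key, and renew the keys of its ancestors from the bottom as in Step 3.
\item After each event, derive the group key from the key of the root with a fresh label.
\end{enumerate}
\end{algo}

Let $W(t)$ be the total weight of the leases that have begun but have not reached their ends just before the event at $t$. Abandoned leases are included.

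\begin{thm}\label{individual}
Algorithm \ref{alg2} is a fully secure symbolic scheme. For every sequence of events with $J$ leases in total and at most $n$ members at a time,
\begin{equation}
L\le\sum_{M}\log\frac{W(T_M)}{w_M}+O(J\alpha(n)). \label{ind}
\end{equation}
The sum is over the members who abandon a lease, and $w_M$ is the weight of that lease.
\end{thm}
\begin{IEEEproof}
No key receives a rule after the step in which it is made. By induction, a coalition knows the key of a node if and only if it contains a member who was present and below that node when the key was made. For each group key, these are exactly the members of the group at that time. This gives correctness and full security.

There are at most $2J$ rounds. After the first round of an epoch, at most one element arrives per round. An epoch therefore has at most $2\nu$ elements and size at most $3\nu+1$. Since $A_{\alpha(\nu)}(3)\ge\nu$, Lemmas \ref{expiry} and \ref{float} apply, and the epoch creates $O((\nu+1)\alpha(n))$ nodes. Every epoch except the last has $\nu+1$ rounds, and $\nu\le J$ in the last. Hence Step 3 sends $O(J\alpha(n))$ ciphertexts in total.

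Step 4 sends at most one ciphertext per ancestor. By the same lemmas, there are at most $\log(W(T_M)/w_M)+12\alpha(n)+2$ ancestors.
\end{IEEEproof}

If every member announces its exact withdrawal time on joining, one lease per member suffices and the sum in (\ref{ind}) is empty. The cost is then $O(\alpha(n))$ per member.

\section{Analysis of the Average Cost}

Suppose that each member announces a sequence of checkpoints, which begins at $a_M$ and either ends at $e_M$ or, if $e_M=\infty$, tends to infinity. We take the intervals between checkpoints as its leases, and give each lease the reciprocal of its length as its weight. Let $\Delta_M$ be the length of the last lease that $M$ begins.

\begin{lem}\label{average}
With these leases, Algorithm \ref{alg2} satisfies
\[
\E L\le\HH+\E\sum_{M\ \mathrm{early}}\log^+\!\big(P_M(T_M)\Delta_M\big)+O(\alpha(n))\,\E J .
\]
\end{lem}
\begin{IEEEproof}
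Almost surely, the members who abandon a lease are those who withdraw early. At $t=T_M$, write the term of $M$ in (\ref{ind}) as
\[
\log\big(W(t)\Delta_M\big)=\log\frac{P_\G(t)}{P_M(t)}+\log\big(P_M(t)\Delta_M\big)+\log\frac{W(t)}{P_\G(t)}.
\]
By (\ref{comp}), the first terms have expected sum $\HH$. By $\log x\le x$ and (\ref{comp}), the last terms have expected sum at most $\E\int W(t)\,dt$. This equals $\E J$, since every lease contributes one to the integral.
\end{IEEEproof}

We call the law of $T_M$ \emph{$\gamma$-regular} if
\begin{equation}
T_M=\min\{e_M,\;c_M+\sigma_MY_M\}, \label{reg}
\end{equation}
where $c_M\ge a_M$ and $\sigma_M>0$ are arbitrary, and $Y_M\ge0$ has a density $g_M$ with
\[
\E\left[\log(1+Y_M)+\log^+g_M(Y_M)\right]\le\gamma .
\]
Here $c_M$ is the end of the minimum term, $\sigma_M$ is the time scale, and $g_M$ is the shape. All parameters may differ between members.

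Constant withdrawal rates are the case $c_M=a_M$, $e_M=\infty$, with exponential $Y_M$, and they are $1$-regular whatever their values. So are deterministic times, for which we take $c_M\ge e_M$, and times uniform on any interval. Every fixed gamma, Weibull, Pareto, or lognormal shape has a finite $\gamma$.

\begin{thm}\label{direct}
Suppose that $N$ members have independent $\gamma$-regular withdrawal times, and that at most $n$ are present at a time. There is a fully secure tree-based symbolic scheme with
\[
\E L\le\HH+O\big((1+\gamma)N\alpha(n)\big),
\]
where the implied constant is absolute. The scheme needs only $c_M$, $\sigma_M$, and $e_M$, and it needs them only when $M$ joins.
\end{thm}
\begin{IEEEproof}
Use the checkpoints $a_M$ and $c_M+\sigma_M(2^j-1)$ for $j\ge0$, truncated at $e_M$. Then $M$ begins at most $2+\log(1+Y_M)$ leases, so $\E J\le(2+\gamma)N$.

Let $\bar G_M(y)=\Pr\{Y_M>y\}$. If $M$ withdraws early, then $\Delta_M\le\sigma_M(1+Y_M)$ and $P_M(T_M)=g_M(Y_M)/(\sigma_M\bar G_M(Y_M))$. Hence
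\[
\log^+\!\big(P_M(T_M)\Delta_M\big)\le\log(1+Y_M)+\log^+g_M(Y_M)+\log\frac1{\bar G_M(Y_M)}.
\]
Since $\bar G_M(Y_M)$ is uniform on $(0,1)$, the right side has mean at most $\gamma+\log e$. Apply Lemma \ref{average}.
\end{IEEEproof}

Theorems \ref{converse} and \ref{direct} give (\ref{main}). For example, suppose that one member joins per unit time and stays for a time uniform on $[D,D+\sigma]$. At most $\sigma+1$ members have a positive rate at once. The expected cost per member is therefore at most $\log(\sigma+1)+O(\alpha(n))$, even when the group size $n$ is far larger than $\sigma$.

Lemma \ref{average} also applies to laws with no minimum term. Let $T_M=\mu+\sigma Z$, where $\mu\ge a_M+\sigma$ and $Z$ is standard normal, conditioned on $T_M>a_M$. Take $c_M=\mu-\sigma$, and add the checkpoints $\mu-\sigma y_j$ that exceed $a_M$, where $y_0=1$ and $y_{j+1}=2^{y_j}$. Before $c_M$ the rate is at most $1/\sigma$, so a withdrawal in the lease that ends at $\mu-\sigma y_j$ has $\log(P_M(T_M)\Delta_M)\le y_j\le|Z|$. After $c_M$ we argue as above. For such a member we obtain the slightly weaker redundancy $O(\alpha(n)(1+\log^*((\mu-a_M)/\sigma)))$.

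\section{Lower Bounds on the Redundancy}

We first show that the term $\alpha(n)$ is needed even when $\HH=0$.

A \emph{schedule} is a finite ordered set of \emph{moments} together with members, each of whom occupies an interval of moments. It is realized by performing the necessary events between consecutive moments. A \emph{system} for a schedule is a set of keys and rules with a group key $K_p$ for each moment $p$. A key is \emph{live at $p$} if the coalition of all members absent at $p$ does not know it. We require that $K_p$ be live at $p$ and known to every member present at $p$. The \emph{cost} of the system is $\sum_v\max\{d(v)-1,0\}$.

The rules made by a fully secure scheme form a system of cost at most $L$. We shall repeatedly use the fact that a key known to a member can be live only at moments which that member occupies.

Following the recursion of \cite{CR}, we define schedules $I(i,j)$ for $i,j\ge0$. Every moment has a \emph{visitor}, who occupies that moment only. The other members are \emph{subscribers}. There are $R(i,j)$ \emph{start moments}. Exactly $j$ subscribers begin at each of them, and none begins elsewhere.

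If $i=0$ or $j=0$, there are four moments, all start moments, and each subscriber occupies one moment. For $i,j\ge1$, put
\[
a=R(i,j-1),\qquad b=R(i-1,a).
\]
Take a copy of $I(i-1,a)$, whose moments and members we call \emph{outer}. Immediately before each of its start moments, insert a copy of $I(i,j-1)$, called a \emph{block}. Each outer member also occupies the blocks inserted inside its interval. Then extend the $a$ subscribers who begin at each outer start moment backward, so that they begin at the $a$ different start moments of the preceding block. The start moments of $I(i,j)$ are those of the blocks, so $R(i,j)=ab$.

\begin{lem}\label{hard}
Every system for $I(i,j)$ has cost at least $ijR(i,j)$.
\end{lem}
\begin{IEEEproof}
We use induction on $i$, and then on $j$. The claim is trivial if $ij=0$. Otherwise, let $V_0$ be the set of keys that are live at some outer moment. For a block $\beta$, let $V_\beta$ be the set of keys that are live at some moment of $\beta$ and known to some member of $\beta$. Here the members of $\beta$ are those of the inserted copy. A key in $V_\beta$ is live only inside $\beta$, so all these sets are disjoint.

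We extract smaller systems. To make a key \emph{public} means to replace its rules by one qualified rule with empty body, at no cost. Private keys of discarded members are treated as ordinary keys.

For the outer schedule, make all keys outside $V_0$ public. The outer members still know their group keys. At each outer moment, the original coalition already knew all the keys made public, so the group key remains live. By induction, the keys of $V_0$ contribute at least $(i-1)ab$ to the cost.

For a block $\beta$, keep only those rules of keys in $V_\beta$ that some member of $\beta$ opens, and make public every key that is live at no moment of $\beta$. The members of $\beta$ can still learn all the keys that they knew. At each moment of $\beta$, the knowledge of the original coalition contains the public keys and is closed under the kept rules. So we have a system for $I(i,j-1)$. If $d_\beta(v)$ rules of $v$ are kept, induction gives
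\begin{equation}
\sum_{v\in V_\beta}\max\{d_\beta(v)-1,0\}\ge i(j-1)a. \label{block}
\end{equation}

It remains to find $ab$ further units of cost. Let $p$ be a start moment, and let $M$ be the outer subscriber who was extended to begin at $p$. Lemma \ref{path} gives a path from $x_M$ to $K_p$ whose keys are known to $M$ and live at $p$. We have $x_M\in V_0$. We also have $K_p\notin V_0$, because the visitor of $p$ knows it. Let $v$ be the first key of the path outside $V_0$.

One rule of $v$ has in its body a key that is live at an outer moment $p'$. No block member opens this rule, and neither does the coalition at $p'$. But that coalition knows $v$, so $v$ has another rule. Thus $d(v)\ge2$, and $d_\beta(v)\le d(v)-1$ if $v$ belongs to some $V_\beta$. In every case, $d(v)-1$ exceeds by at least one the amount counted for $v$ so far.

Since $M$ knows $v$, the first moment at which $v$ is live is $p$. Different start moments therefore give different keys. The total cost is at least $(i-1)ab+b\,i(j-1)a+ab=ijab$.
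\end{IEEEproof}

\begin{lem}\label{size}
The schedule $I(i,j)$ has at most $2R(i,j)$ moments, and $R(i,j)\le A_{2i+3}(j+2)$.
\end{lem}
\begin{IEEEproof}
Both claims hold if $ij=0$. Otherwise, let $a=R(i,j-1)$. Since $R\ge4$ always, we have $a\ge4^j$. Let $\rho(i,j)$ be the number of moments divided by $R(i,j)$. Then $\rho(i,j)=\rho(i,j-1)+\rho(i-1,a)/a$. Induction on $i$ gives $\rho(i,j)\le1+2\sum_{h\ge1}4^{-h}\le2$.

Put $k=2i+1\ge3$. Ackermann's function is monotone in both arguments for indices at least $2$. Hence $A_k(x+1)\ge2A_k(x)$, and $A_{k+1}(a-1)\ge A_4(a-1)\ge2a+2$ for $a\ge4$. By induction,
\begin{align*}
R(i,j)&\le aA_k(a+2)\le A_k(2a+2)\le A_{k+1}(a)\\
&\le A_{k+1}(A_{k+2}(j+1))=A_{k+2}(j+2).
\end{align*}
\end{IEEEproof}

\begin{thm}\label{ackermann}
For every $n$, there are deterministic schedules with arbitrarily many members $N$, at most $n$ at a time, on which every fully secure symbolic scheme has
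\[
L\ge\frac{\alpha(n)-6}{6}\,N,
\]
even if it knows the whole schedule in advance.
\end{thm}
\begin{IEEEproof}
We may assume $\alpha(n)\ge7$. Put $i=\lfloor(\alpha(n)-5)/2\rfloor\ge1$ and $x=A_{2i+3}(3)$. By Lemma \ref{size}, the number of members of $I(i,1)$ is at most
\[
3R(i,1)\le3x\le2^x\le A_{2i+2}(x)=A_{2i+4}(3)<n.
\]
By Lemma \ref{hard}, its cost is at least $i/3\ge(\alpha(n)-6)/6$ per member. Now place any number of copies one after another. Their costs add, by the argument that gave (\ref{block}) and the disjointness of the sets $V_\beta$.
\end{IEEEproof}

Deterministic times are $1$-regular and have $\HH=0$. Hence, for each fixed $\gamma\ge1$, Theorems \ref{direct} and \ref{ackermann} show that the optimal worst-case redundancy of fully secure symbolic schemes over independent $\gamma$-regular laws is $\Theta(\alpha(n))$.

Theorem \ref{ackermann} does not hold under forward security alone. For a known schedule, the server could derive each group key from the next one and send every member only the last key that it needs.

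We finally show that the regularity assumption in Theorem \ref{direct} cannot be dropped.

\begin{thm}\label{irregular}
There are constants $k_0$ and $\delta>0$ with the following property. For all integers $k,N$ with $k_0\le k\le\log N$, there are independent withdrawal times for $N$ members, each uniform on a union of $k$ intervals, such that $\HH=0$, the whole order of withdrawals has entropy at most $N\log k$, and every forward secure symbolic scheme has $\E L\ge\delta kN$.
\end{thm}
\begin{IEEEproof}
See the appendix.
\end{IEEEproof}

For $k=\lfloor\log N\rfloor$, the order of withdrawals can be described with about $\log\log N$ bits per member, yet no symbolic scheme improves on a balanced key tree by more than a constant factor.

\appendix[Proof of Theorem \ref{irregular}]

All members join before time $0$. Let $\pi=(\pi_1,\dots,\pi_k)$ be permutations of the members, known to the scheme. Divide $[0,kN)$ into $kN$ unit \emph{windows}, and assign window $(j-1)N+p$ to member $\pi_j(p)$. Each member independently chooses one of its $k$ windows uniformly and withdraws at a uniform time in it. At most one member has a positive rate at any time, so $\HH=0$. The chosen windows determine the order of withdrawals, which therefore has entropy at most $N\log k$.

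Fix an arbitrary forward secure scheme for each $\pi$, and choose $\pi$ uniformly. It suffices to show that $\E L=\Omega(kN)$ in this experiment.

Let state $0$ be the state after the last join, and let state $r$ be the state after the $r$th withdrawal. For $r<N$, write $\kappa_r$ and $q_r$ for the quantities of Lemma \ref{kraft} in state $r$. For a window $u$, let $M_u$ be its member and $r(u)$ the number of withdrawals before it. Call $u$ \emph{active} if $M_u$ is still present when $u$ begins. Given $\pi$ and the past, the member of an active window withdraws in it with probability at least $1/k$. So (\ref{charge}) gives
\begin{equation}
\E\sum_{u\ \mathrm{active}}\kappa_{r(u)}(M_u)\le k\,\E L. \label{active}
\end{equation}
The expected number of inactive windows is $(k-1)N/2$.

We use a completed run to compress $\pi$. In each nonempty body, designate a key that stays live longest. This one choice is valid for Lemma \ref{kraft} in every state. We define a description $D$ as follows. If $L>N^2$, then $D$ is $\pi$ itself.

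Otherwise, call a key \emph{listed} if it is private or has a rule that comes from a ciphertext. There are at most $N+L$ listed keys, with at most $2L$ rules in total. We number them, giving each private key the number of its member. An unlisted key has at most one rule, fixed at its creation, so the walk of Lemma \ref{kraft} makes no choice there. The description $D$ records the following.
\begin{itemize}
\item For each rule of a listed key: that key, the first state in which the rule exists, and the next listed key that the walk reaches through it, if any.
\item For each state: the first listed key that the walk visits, if any.
\item The set of windows in which withdrawals occur.
\end{itemize}
In both cases, $D$ has a prefix-free encoding of $O((N+L)\log N)$ bits. In the second case, it determines $q_{r(u)}$ for every window $u$.

Given $D$ in the second case, code $M_u$ with the subprobability distribution $\frac12q_{r(u)}+\frac1{2N}$. The ideal code length is always at most $1+\log N$. By Lemma \ref{kraft}, it is at most $1+\kappa_{r(u)}(M_u)$ when $u$ is active. Using $H(\pi)\le H(D)+H(\pi\mid D)$ and (\ref{active}), we obtain
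\[
kN(\log N-2)\le H(\pi)\le O\big((N+\E L)\log N\big)+kN+k\,\E L+\tfrac12kN\log N .
\]
Since $k\le\log N$, this gives
\[
kN\left(\frac12-\frac3{\log N}\right)\le O(N+\E L).
\]
As $\log N\ge k\ge k_0$, a sufficiently large constant $k_0$ yields $\E L=\Omega(kN)$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Wallner} D.~Wallner, E.~Harder, and R.~Agee, ``Key management for multicast: Issues and architectures,'' RFC 2627, 1999.
\bibitem{Wong} C.~K.~Wong, M.~Gouda, and S.~S.~Lam, ``Secure group communications using key graphs,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, no.~1, 2000.
\bibitem{Canetti} R.~Canetti, J.~Garay, G.~Itkis, D.~Micciancio, M.~Naor, and B.~Pinkas, ``Multicast security: A taxonomy and some efficient constructions,'' in \emph{Proc. INFOCOM}, 1999.
\bibitem{MP} D.~Micciancio and S.~Panjwani, ``Optimal communication complexity of generic multicast key distribution,'' in \emph{Proc. EUROCRYPT}, 2004.
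\bibitem{Anastos} M.~Anastos, B.~Auerbach, M.~A.~Baig, M.~Cueto Noval, M.~Kwan, G.~Pascual-Perez, and K.~Pietrzak, ``The cost of maintaining keys in dynamic groups with applications to multicast encryption and group messaging,'' in \emph{Proc. TCC}, 2024, pp.~413--443.
\bibitem{PB} R.~Poovendran and J.~S.~Baras, ``An information-theoretic approach for design and analysis of rooted-tree-based multicast key management schemes,'' \emph{IEEE Trans. Inform. Theory}, vol.~47, no.~7, 2001.
\bibitem{SS} A.~A.~Sel\c{c}uk and D.~Sidhu, ``Probabilistic optimization techniques for multicast key management,'' \emph{Computer Networks}, vol.~40, no.~2, 2002.
\bibitem{SY} H.~Sakai and H.~Yamamoto, ``Asymptotically optimal tree-based group key management schemes,'' arXiv:cs/0507001, 2005.
\bibitem{Golin} M.~Golin, J.~Iacono, S.~Langerman, J.~I.~Munro, and Y.~Nekrich, ``Dynamic trees with almost-optimal access cost,'' arXiv:1806.10498, 2018.
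\bibitem{Briscoe} B.~Briscoe, ``MARKS: Zero side effect multicast key management using arbitrarily revealed key sequences,'' in \emph{Proc. Networked Group Communication}, 1999.
\bibitem{ABF} M.~J.~Atallah, M.~Blanton, and K.~B.~Frikken, ``Incorporating temporal capabilities in existing key management schemes,'' in \emph{Proc. ESORICS}, 2007.
\bibitem{DFM} A.~De Santis, A.~L.~Ferrara, and B.~Masucci, ``New constructions for provably-secure time-bound hierarchical key assignment schemes,'' Cryptology ePrint Archive, Report 2006/483.
\bibitem{JET} Y.~Mao, Y.~Sun, M.~Wu, and K.~J.~R.~Liu, ``JET: Dynamic join-exit-tree amortization and scheduling for contributory key management,'' \emph{IEEE/ACM Trans. Networking}, vol.~14, no.~5, pp.~1128--1140, 2006.
\bibitem{Yao} A.~C.~Yao, ``Space-time tradeoff for answering range queries,'' in \emph{Proc. STOC}, 1982.
\bibitem{Gabow} H.~N.~Gabow, ``A scaling algorithm for weighted matching on general graphs,'' in \emph{Proc. FOCS}, 1985.
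\bibitem{CR} B.~Chazelle and B.~Rosenberg, ``The complexity of computing partial sums off-line,'' \emph{Int. J. Comput. Geom. Appl.}, vol.~1, no.~1, 1991.
\bibitem{Cover} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}. Wiley, 1991.
\bibitem{BS} J.~L.~Bentley and J.~B.~Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, no.~4, 1980.
\end{thebibliography}

\end{document}
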